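# Coverability Determines the Minimax Rate of Constrained Bi-level Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much expert feedback is needed to learn a reward, a cost and a constrained policy by bi-level optimization. Mao, Xu, Liu and Zhu proved that a squared stationarity measure for this problem decays as $\mathcal O(1/\sqrt N)$ with $N$ labelled trajectory pairs. We show that, up to logarithmic factors, the minimax rate is $\min\{C/N,\,N^{-2/3}\}$, where $C$ is the coverability of the trajectory distributions. The upper bound is dimension-free, holds for every expert and every closed convex parameter set, and uses a stronger notion of stationarity. It is attained by an algorithm that reuses on-policy labels. The matching lower bound uses a compact parameter set and applies even to algorithms that know the environment and have unlimited computation.

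## 1 Introduction

In preference-based reinforcement learning (PbRL), an agent learns what to optimize from an expert who compares trajectories. When safety matters, the expert also judges constraint satisfaction, and the agent learns a cost alongside the reward [3]. The trajectories shown to the expert depend on the policy, which in turn depends on what has been learned, so the task is a bi-level problem [2]. Mao et al. [1] combined these two ideas in their algorithm CB-PbRL. It labels a fixed number of pairs per iteration, and their main theorem (Theorem 5.3) bounds a squared stationarity measure by $\mathcal O(1/\sqrt K)$ after $K$ iterations. With $N$ labelled pairs, this is the rate $N^{-1/2}$.

Two obstacles stand in the way of a faster rate. The first is distribution shift. Labels are expensive and should be reused, but an old label was collected under another policy and has already influenced the current parameters. For smooth problems, variance reduction gives $N^{-2/3}$ [6], which is optimal for black-box gradient feedback [7, 8]. Trajectory reuse gives $\tilde{\mathcal O}(1/N)$ for smooth policy optimization, but the analysis covers the parameter space and assumes importance weights of bounded variance [9]. These results do not say how many labels the shift actually costs.

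The second obstacle is non-smoothness. The objective has a kink where the constraint becomes active, so results for smooth problems do not apply.

**Contribution.** This paper makes three contributions. First, we construct a gradient estimator whose total squared error grows only linearly with the coverability of the visited policies (Lemma 4.1). Second, we combine it with a local model of the kink and prove the rate
$$\mathcal O\big(\log^2\! N\cdot\min\{C/N,\ N^{-2/3}\}\big),$$
where $C$ bounds the coverability (Theorem 5.4). Coverability is always bounded in terms of the horizon and the bounds on the reward, cost and multiplier. With those quantities fixed, as in [1], the rate therefore improves from $N^{-1/2}$ to $\log^2\!N/N$. Third, we prove a lower bound that matches in both $C$ and $N$ (Theorem 5.5). To our knowledge, this is the first sharp description of the price of distribution shift for dimension-free stationarity in bi-level PbRL.

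**Related works.** Appendix A discusses earlier results and the origin of the techniques.

## 2 Model and Problem Statement

This section recalls the model of [1].

**Markov decision process.** Consider a reward-free MDP $(S,A,\gamma,H,P_0,P)$ with finite horizon $H$ and discount $\gamma\in(0,1]$. The action space has finite measure, which we normalize to a reference policy $\pi_{\rm ref}$. Policies are written as densities with respect to $\pi_{\rm ref}$. We write $J_r(\tau)=\sum_{h<H}\gamma^hr(s_h,a_h)$ for a trajectory $\tau$, and $J_r(\pi)$ for its mean under $\pi$.

**Expert's feedback.** For a pair $\Gamma=(\tau_0,\tau_1)$, the expert returns comparisons $y_r,y_c\in\{0,1\}$ and violation labels $z_0,z_1\in\{\pm1\}$. They are drawn afresh from a fixed, unknown and arbitrary law given $\Gamma$. We collect them in
$$Y=\tfrac12\big(y_r,\ y_c,\ \tfrac{1+z_0}2,\ \tfrac{1+z_1}2\big),\qquad \bar y(\Gamma)=E[Y\mid\Gamma].$$
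Thus $\|Y\|\le1$. One such vector counts as one *label*.

**Problem statement.** The agent seeks a nearly stationary point of the objective below, using few labels.

## 3 Problem Formulation and Constrained Bi-level Setup

The reward $r_\phi$ and cost $c_\psi$ have parameter $x=(\phi,\psi)$ in a closed convex set $X\subseteq\mathbb R^d$. The setting of [1] is $X=\mathbb R^d$.

**The lower-level problem.** The policy maximizes $J_{r_\phi}(\pi)+\mathcal H(\pi)$ subject to $J_{c_\psi}(\pi)\le0$, where $\mathcal H(\pi)=-E^\pi\sum_h\gamma^h\log\pi_h(a_h|s_h)$. For $w=(x,\lambda)$, the dual function is
$$G(w)=\max_\pi\ J_{r_\phi}(\pi)+\mathcal H(\pi)-\lambda J_{c_\psi}(\pi).$$
Its maximizer $\pi_w$ is given by $V_H=0$ and
$$Q_h=r_\phi-\lambda c_\psi+\gamma PV_{h+1},\qquad V_h=\log\!\int e^{Q_h}d\pi_{\rm ref},\qquad\pi_{w,h}=e^{Q_h-V_h}.\tag{1}$$
The function $G=E_{P_0}V_0$ is convex in $\lambda$, with derivative $\nu(w)=-J_{c_\psi}(\pi_w)$. Let $\lambda^*(x)$ minimize $G(x,\cdot)$ over $\lambda\ge0$. Then $\pi_{(x,\lambda^*(x))}$ solves the constrained problem [1, Lemma 3.1].

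**The upper-level problem.** Let $d\Gamma$ denote the law of two independent trajectories under $\pi_{\rm ref}$. Let $p_w$ be the density of such a pair under $\pi_w$. Define
$$J_x(\Gamma)=\big(J_{r_\phi}(\tau_1)-J_{r_\phi}(\tau_0),\ J_{c_\psi}(\tau_1)-J_{c_\psi}(\tau_0),\ J_{c_\psi}(\tau_0),\ J_{c_\psi}(\tau_1)\big)$$
and $f_x=\sum_{i=1}^4\log(1+e^{J_{x,i}})$. The cross-entropy loss of [1] and the bi-level objective are
$$F(w)=\int p_w\,\big(f_x-2\langle J_x,\bar y\rangle\big)\,d\Gamma,\qquad\Phi(x)=F(x,\lambda^*(x)).\tag{2}$$

**Stationarity.** We use the steepest feasible rate of descent, with a spatial tolerance $\delta$:
$$|\nabla\Phi|(x)=\limsup_{X\ni y\to x}\frac{(\Phi(x)-\Phi(y))_+}{\|x-y\|},\qquad \mathcal S_\delta(x)=\inf_{y\in X,\ \|y-x\|<\delta}|\nabla\Phi|(y).$$

For $X=\mathbb R^d$, the slope $|\nabla\Phi|$ dominates the measure of [1]. At a smooth point it is the norm of the hypergradient. At a kink, $\Phi$ selects between two smooth branches, and [1] uses the minimum-norm convex combination $g$ of their gradients. Both branches decrease at rate at least $\|g\|$ along $-g/\|g\|$, so $|\nabla\Phi|\ge\|g\|$. The inequality can be strict, for example at the maximizer of $-|x|$. The tolerance used in [1] is $1/K^2$, and ours may be arbitrarily small.

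**Access model.** As in CB-PbRL, a planner computes $\pi_w$, $\nabla\log\pi_w$, $\nu(w)$ and $\nabla\nu(w)$ for a given $w$. The agent may also sample unlabelled trajectories.

## 4 Algorithm

In this section we develop Label-Reusing PbRL (LR-PbRL). The lemmas hold under Assumptions 5.1 and 5.2 below, which introduce constants $R,\Lambda,\mu$. Throughout, $w\in X\times[0,\Lambda]$. The notation $\mathcal O(\cdot)$ hides only a polynomial in $H,R,\Lambda,1/\mu$.

### 4.1 Hypergradient computation

Differentiating (2) gives
$$\nabla F(w)=\int p_w\,(b_w+B\,a_w\bar y)\,d\Gamma,\tag{3}$$
where
$$b_w=\nabla f_x+f_x\nabla\log p_w,\qquad B\,a_w=-2\big(\nabla J_x+\nabla\log p_w\,J_x^\top\big)\in\mathbb R^{(d+1)\times4}.$$
By Appendix B, we can fix $B=\mathcal O(1)$ such that $\|a_w\|_F\le1$ and each of $\|b_w\|$, $\|\nabla\log p_w\|$ and $F$ is at most $B$. Only $\bar y$ is unknown in (3). We now estimate (3) along an adaptive sequence $w_0,\dots,w_{K-1}$.

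**Deciding which labels to reuse.** Attach a height $t\ge0$ to each pair, and give the points $\omega=(\Gamma,t)$ the measure $d\Gamma\,dt$. Iteration $k$ uses the *window*
$$\Omega_k=\{(\Gamma,t):\ \beta_k(\Gamma)\le t<\beta_k(\Gamma)+p_{w_k}(\Gamma)\}.$$
A point is *retired* once it has belonged to $n$ windows, and $[0,\beta_k(\Gamma))$ is the set of heights over $\Gamma$ retired before iteration $k$. This set is an interval because, by induction, the number of windows containing $(\Gamma,t)$ is nonincreasing in $t$.

Each window has measure one, and no point belongs to more than $n$ windows. To sample uniformly from $\Omega_k$, roll out $\pi_{w_k}$ twice and draw $t$ uniformly in its interval. Write $U_k=\bigcup_{i<k}\Omega_i$.

Let $\ell=\lceil\log_2K\rceil$. We keep $\ell$ pools $\Pi_1,\dots,\Pi_\ell$ of labelled points. At iteration $k$, independently for each pool, we draw $\mathrm{Poisson}(n)$ uniform points of $\Omega_k$ and discard those in $U_k$. The expert labels the rest, and they join the pool.

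**Correcting the bias of reuse.** Put $a_k(\omega)=a_{w_k}(\Gamma)\mathbf 1\{\omega\in\Omega_k\}$. Pool $j$ is read only through the noisy observation
$$o_{j,k}=\frac1n\sum_{(\omega,Y)\in\Pi_j}a_k(\omega)Y+\xi_{j,k},\qquad\xi_{j,k}\sim\mathcal N\Big(0,\frac{2^j}nI\Big).\tag{4}$$
We also draw a fresh *unlabelled* batch of $4K$ uniform points of $\Omega_k$. Let $\hat b_k$ and $\hat A_k\theta$ be the batch averages of $b_{w_k}$ and $a_k\theta$.

We maintain $\mathbb R^4$-valued functions $\theta_{j,k}(\omega)$, starting from $\theta_{j,0}=0$. With $\Theta_{j,k}=\sum_{i\le j}\theta_{i,k}$ and $\eta_j=2^{-j}/24$, set
$$g_k=\mathrm{Proj}_{\|g\|\le2B}\big(\hat b_k+B\hat A_k\Theta_{\ell,k}\big),\tag{5}$$
$$\theta_{j,k+1}=\theta_{j,k}+\eta_j\,a_k(\cdot)^\top\big(o_{j,k}-\hat A_k\Theta_{j,k}\big).\tag{6}$$
Each function is stored as the list of its updates. Level 1 learns $\bar y$ together with the bias caused by reusing $\Pi_1$. Each later level removes the previous bias and introduces a smaller one.

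**Lemma 4.1.** *Let each $w_k$ be any measurable function of the earlier observations and unlabelled batches, and put*
$$Z=\frac Kn+E\int\max_{k<K}p_{w_k}\,d\Gamma.$$
*The expected number of labels is at most $\ell nZ$. For an absolute constant $c$,*
$$\sum_{k<K}E\|g_k-\nabla F(w_k)\|^2\le cB^2\ell Z.$$

**Modelling the kink.** Let $\tilde\nu=\nu+\lambda\nu_+^2$, which has the same sign as $\nu$. For $w=(x,\lambda)$ and $g\in\mathbb R^{d+1}$, define
$$\lambda_w(y)=\Big[\lambda-\frac{\tilde\nu(w)+\langle\nabla_x\tilde\nu(w),y-x\rangle}{\partial_\lambda\tilde\nu(w)}\Big]_+,$$
$$M_{g,w}(y)=\langle g,(y,\lambda_w(y))\rangle,\qquad\Psi_g(y)=\langle g,(y,\lambda^*(y))\rangle.$$

**Lemma 4.2.** *There is $L=\mathcal O(1)$, $L\ge1$, with the following properties. The map $\lambda^*$ is single-valued and $L$-Lipschitz. If $|\lambda-\lambda^*(x)|\le\vartheta$ and $\|g\|\le2B$, then:*

1. *$M_{g,w}$ is $L$-Lipschitz, and $|\Psi_g(y)-M_{g,w}(y)|\le L(\|y-x\|^2+\vartheta^2)$ for all $y\in X$.*
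2. *On $\{y\in X:\|y-x\|\le r\}$, the function $\Phi-\Psi_g$ is Lipschitz with constant $L(\|g-\nabla F(w)\|+r+\vartheta)$.*

### 4.2 Algorithm statement

Let $\mathsf w(x)=(x,\lambda)$, where $\lambda\in[0,\Lambda]$ approximates $\lambda^*(x)$ to accuracy $\vartheta$. It is computed by bisection on the sign of $\nu(x,\cdot)$.

**Algorithm 1 (LR-PbRL).** The inputs are $x_0\in X$, $K$, $C$ and $\delta$. Set
$$n=\lceil K/C\rceil,\qquad\rho=15L\ell C,\qquad I=\lceil\log_2(2/\delta)\rceil,\qquad\vartheta=\frac{\delta}{K\rho(I+2)^2}.$$

1. For $k=0,\dots,K-1$:
   - Set $w_k=\mathsf w(x_k)$, extend the pools, and perform (4)–(6).
   - Choose $x_{k+1}\in\arg\min_{y\in X}\ M_{g_k,w_k}(y)+\rho\|y-x_k\|^2$.
2. Draw $k$ uniformly from $\{0,\dots,K-1\}$, and set $y_0=x_k$.
3. For $i=0,\dots,I-1$, using no further labels, choose
$$y_{i+1}\in\arg\min_{y\in X}\ M_{g_k,\mathsf w(y_i)}(y)+\rho\sum_{j\le i}\|y-y_j\|^2.$$
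4. Return $\hat x=y_I$.

Ties are broken by a fixed rule, so $y_1=x_{k+1}$. The model $M_{g,w}$ is affine on each of two half-spaces. Every minimization therefore amounts to two convex projections, which are explicit when $X=\mathbb R^d$.

## 5 Analytical Result

This section states the upper and lower bounds. We use two assumptions.

**Assumption 5.1.** The functions $r_\phi(s,a)$ and $c_\psi(s,a)$ are twice differentiable in their parameters. Their values, gradients and Hessians are bounded in norm by $R$ on $X$, uniformly in $(s,a)$.

**Assumption 5.2.** There are $\Lambda,\mu>0$ such that $\nu(x,\Lambda)\ge0$ on $X$ and $\partial_\lambda\nu+\nu_+^2\ge\mu$ on $X\times[0,\Lambda]$.

Assumption 5.1 is that of [1]. Assumption 5.2 holds if $\lambda^*\le\Lambda$ and $G(x,\cdot)$ is $\mu$-strongly convex on $[0,\Lambda]$. The proof in [1, Appendices H–J] also rests on a bounded multiplier and strong convexity. Some condition is necessary, since Assumption 5.1 allows the infeasible cost $c_\psi\equiv1$. Strict feasibility is enough.

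**Proposition 5.3.** *Suppose Assumption 5.1 holds, and for every $x\in X$ some policy has $J_{c_\psi}(\pi)\le-\xi<0$ and $\mathcal H(\pi)\ge-E_0$. Then Assumption 5.2 holds with $\Lambda,\mu$ depending only on $H,R,\xi,E_0$.*

The *coverability* of the problem is a trajectory-pair version of the coefficient in [10]:
$$C_{\rm cov}=\int\sup_{w\in X\times[0,\Lambda]}p_w\,d\Gamma.$$
It satisfies $1\le C_{\rm cov}\le\bar p:=e^{4H^2R(1+\Lambda)}$. For finite $A$, it is also at most $|A|^{2H}$.

**Theorem 5.4.** *Suppose Assumptions 5.1 and 5.2 hold. Let $K\ge2$, $\delta\in(0,1/4]$ and $\min\{C_{\rm cov},K^{1/3}\}\le C\le K$. For every expert, Algorithm 1 requests $\mathcal O(K\log K)$ labels in expectation, and*
$$E\,\mathcal S_\delta(\hat x)^2\le\mathcal O\Big(\frac{C\log K}K\Big).$$
*Consequently, given any $\bar C\ge C_{\rm cov}$ and an expected budget of $N\ge2$ labels, one can achieve*
$$E\,\mathcal S_\delta(\hat x)^2\le\mathcal O\Big(\log^2\!N\cdot\min\Big\{\frac{\bar C}N,\ \frac1{N^{2/3}}\Big\}\Big).$$

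The bounds do not depend on $d$ or $\delta$. The number of planner calls is $\mathcal O((K+\log(1/\delta))\log(K/\delta))$. The choice $C=K^{1/3}$ needs no knowledge of the coverability and already improves the exponent of [1].

In the next theorem, an algorithm knows everything except the expert. It may adaptively query any pairs, and it uses at most $N\ge1$ labels in expectation.

**Theorem 5.5.** *There are absolute constants $c,c'>0$ such that the following hold for all $\delta\in(0,1/4]$.*

*(a) For every $C\ge c'$ there is an instance with compact convex $X$ and $C_{\rm cov}\le C$ that satisfies Assumptions 5.1 and 5.2 with $H=2$, $\Lambda=\mu=1$ and $R\le c'\log(2N)$. On it, every algorithm has, for some expert,*
$$E\,\mathcal S_\delta(\hat x)^2\ge c\min\{C/N,\ N^{-2/3}\}.$$

*(b) There is an instance with $X=\mathbb R$ and $H=R=\Lambda=\mu=C_{\rm cov}=1$ on which every algorithm has $E\,\mathcal S_\delta(\hat x)^2\ge c/N$ for some expert.*

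On the instances in (a), the factor hidden in Theorem 5.4 is polylogarithmic. Hence the minimax number of labels for $E\,\mathcal S_\delta^2\le\epsilon^2$ is
$$\tilde\Theta\big(\min\{C\epsilon^{-2},\ \epsilon^{-3}\}\big).$$
The hard objectives are smooth, so the lower bounds also apply to Clarke stationarity.

## 6 Conclusion

We have determined, up to logarithms, the label complexity of stationarity in constrained bi-level PbRL. Distribution shift multiplies the statistical cost $\epsilon^{-2}$ by the coverability, until this factor saturates at $1/\epsilon$. The kink created by the constraint does not change the rate.

## A Related Work

**Bi-level PbRL.** The closest work is [1], whose objective and planner we use. For unconstrained bi-level RL, [4] reaches squared gradient norm $\epsilon^2$ with $\tilde{\mathcal O}(\epsilon^{-4})$ samples. For a constrained lower level, [5] analyzes a smooth surrogate defined by an approximate solver. These two papers assume no planner and count all environment interactions, so they address a resource that we do not optimize. The lower bounds of [7, 8] restrict the learner to black-box feedback. In Theorem 5.5 the environment and the parameterization are fully known. Its construction follows the tradition of hidden paths [24] and chain functions [25].

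**Constrained bi-level optimization.** The two-gradient approximation in [1] comes from [11]. For linear constraints, [12, 13] find Goldstein stationary points at a cost polynomial in $1/\delta$. Linearizing a complementarity system while keeping its kink is a known device; see [14]. The link between two-sided models and small slopes is developed in [15]. The accumulating quadratics in step 3 of Algorithm 1 follow the Borwein–Preiss principle [16].

**Reuse of data.** Our estimator borrows several ideas from adaptive data analysis: noisy answers [17], an iteratively fitted model of the data [18, 19], and analysis through the posterior given the transcript [20]. Gribelyuk et al. [21] use a hierarchy of estimators, correctors and learners for adaptive queries, and we claim no novelty for hierarchical correction as such. Retiring a point after a budget of uses parallels [22]. Sharing a Poisson process among several distributions is a standard coupling; see [23]. What Lemma 4.1 adds is a bound for adaptively *changing* distributions that is linear in their coverability.

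## B Lipschitz Continuity and Boundedness

Differentiating (1) gives
$$\nabla V_h=E_{\pi_{w,h}}\nabla Q_h,\qquad\nabla^2V_h=E_{\pi_{w,h}}\nabla^2Q_h+\mathrm{Cov}_{\pi_{w,h}}(\nabla Q_h).\tag{7}$$
By backward induction, $|Q_h|,|V_h|\le HR(1+\Lambda)$, and their first two derivatives have norm $\mathcal O(1)$. The function $\log p_w$ is a sum of $2H$ terms $Q_h-V_h$. Hence $p_w\le\bar p$, and the first two derivatives of $\log p_w$ are $\mathcal O(1)$.

Suppose $u_w(\Gamma)$ and its first two derivatives are $\mathcal O(1)$. Then $\nabla(p_wu_w)$ and $\nabla^2(p_wu_w)$ have norm $\mathcal O(1)\,p_w$. So $\int p_wu_w\,d\Gamma$ and its first two derivatives are $\mathcal O(1)$. This applies to $F$ and to $\nu=-\int p_wJ_{c_\psi}(\tau_0)\,d\Gamma$. It justifies the choice of $B$, and it shows that $\nabla F$ and $\nabla\tilde\nu$ are bounded and Lipschitz with constants $\mathcal O(1)$.

## C Proof of Lemma 4.1

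All windows lie in the finite measure space $\Omega=\{(\Gamma,t):0\le t<K\bar p\}$. Norms of functions are taken in $L^2(\Omega;\mathbb R^4)$. Define $A_k\theta=\int a_k\theta\,d\omega$. Then $A_k^*v=a_k(\cdot)^\top v$ and $\|A_k\|\le\|A_k\|_{\rm HS}\le1$.

The *transcript* consists of the observations and the unlabelled batches. Let $\mathcal F_k$ be generated by its part before iteration $k$. Then $w_k$, $\Omega_k$ and $\theta_{j,k}$ are $\mathcal F_k$-measurable.

**Step 1: the number of labels.** The window $\Omega_k$ depends on the pools only through their points in $U_k$, and a Poisson process is independent on disjoint sets. We may therefore regard the pools as drawn in advance and revealed on $\Omega_k\setminus U_k$ at iteration $k$. In this view they are independent Poisson processes of intensity $n$ on $\Omega$, marked with labels. The expected number of revealed labels is $\ell nE|U_K|$.

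The windows have total measure $K$, and each retired point lies in $n$ of them. So $n\int\beta_K\,d\Gamma\le K$. Also $U_K\subseteq\{t<\beta_K+\max_kp_{w_k}\}$. Hence $E|U_K|\le Z$, which proves the first claim.

**Step 2: the bias is a small martingale.** Fix $j$. Let $\mathbb P_\Pi$ be the law of the transcript given the pools. Let $\mathbb P_{\Pi+\zeta}$ be its law when a point $\zeta=(\omega,Y)$ is added to $\Pi_j$. Given the past, the only change is a shift of the Gaussian $o_{j,k}$ by $a_k(\omega)Y/n$.

Let $\mathsf L=d\mathbb P_{\Pi+\zeta}/d\mathbb P_\Pi$. Successive conditioning gives $E_\Pi[\mathsf L^2e^{-\mathsf X}]=1$, where
$$\mathsf X=\sum_{k<K}\frac{\|a_k(\omega)Y\|^2/n^2}{2^j/n}\le2^{-j}.$$
The inequality holds because $\omega$ lies in at most $n$ windows. If $\omega\notin U_K$, then $\mathsf L=1$ and $\mathsf X=0$. Thus $E_\Pi[\mathsf L^2e^{-\mathsf X};\,\omega\in U_K]=\mathbb P_\Pi(\omega\in U_K)$, and
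$$\chi^2(\mathbb P_{\Pi+\zeta}\,\|\,\mathbb P_\Pi)\le(e^{2^{-j}}-1)\,\mathbb P_\Pi(\omega\in U_K).$$
Average the two laws over the pools to obtain $\mathbb P^\zeta$ and $\mathbb P$. Joint convexity of $\chi^2$ gives
$$\chi^2(\mathbb P^\zeta\,\|\,\mathbb P)\le2^{1-j}\,\mathbb P(\omega\in U_K).$$

Let $q_{j,k}(\zeta)$ be the density of $\mathbb P^\zeta$ with respect to $\mathbb P$ on $\mathcal F_k$. It is a martingale in $k$, and it equals $1$ if $\omega\notin U_k$. Define
$$m_{j,k}(\omega)=E_{Y|\Gamma}\big[Yq_{j,k}(\omega,Y)\big].$$
This is an $L^2$-valued martingale that starts at $\bar y$ and equals $\bar y$ outside $U_k$. Orthogonality of increments, Jensen's inequality and Step 1 give
$$\sum_{k<K}E\|m_{j,k+1}-m_{j,k}\|^2=E\|m_{j,K}-\bar y\|^2\le2^{1-j}Z.\tag{8}$$

The Mecke formula [26, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\mathfrak m$ satisfies $E\sum_{\zeta\in\Pi}u(\zeta,\Pi)=\int Eu(\zeta,\Pi+\zeta)\,\mathfrak m(d\zeta)$. Apply it to $\Pi_j$ with $u(\zeta,\Pi)=E_\Pi[\mathbf 1_{\mathcal A}\,a_k(\omega)Y]$, for an event $\mathcal A\in\mathcal F_{k'}$. This yields
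$$E[o_{j,k}-\xi_{j,k}\mid\mathcal F_{k'}]=A_km_{j,k'}\qquad(k'\ge k).\tag{9}$$

**Step 3: one iteration.** Set $m_{0,k}=\Theta_{0,k}=0$, and define
$$e_{j,k}=m_{j,k}-m_{j-1,k}-\theta_{j,k},\qquad d_{j,k}=A_k(m_{j,k}-\Theta_{j,k}).$$
Then $A_ke_{j,k}=d_{j,k}-d_{j-1,k}$. Let $\Xi=\max_{j\le\ell,\,k\le K}E\|\Theta_{j,k}\|^2$, which is finite by induction on (6). The unlabelled batch is conditionally unbiased, and
$$E\|(\hat A_k-A_k)\Theta_{j,k}\|^2\le\Xi/(4K).$$

Write $\Delta_j=m_{j,k+1}-m_{j,k}$ and $v=o_{j,k}-\hat A_k\Theta_{j,k}$. Equation (9) with $k'=k$ gives $E[v|\mathcal F_k]=d_{j,k}$. With $k'=k+1$ it gives
$$v=d_{j,k}+A_k\Delta_j+E[\xi_{j,k}|\mathcal F_{k+1}]+(A_k-\hat A_k)\Theta_{j,k}.$$
We have $E\|A_k^*\xi_{j,k}\|^2=(2^j/n)E\|A_k\|_{\rm HS}^2\le2^j/n$, so no dimension factor appears. By Jensen's inequality,
$$E\|A_k^*v\|^2\le4\Big(E\|d_{j,k}\|^2+E\|\Delta_j\|^2+\frac{2^j}n+\frac\Xi{4K}\Big).$$

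Now $e_{j,k+1}=e_{j,k}+\Delta_j-\Delta_{j-1}-\eta_jA_k^*v$. Expand the square, use $E[\Delta_j|\mathcal F_k]=0$, and apply $2\langle d-d',d\rangle\ge\|d\|^2-\|d'\|^2$. This gives
$$\begin{aligned}E\|e_{j,k+1}\|^2\le{}&E\|e_{j,k}\|^2-\eta_j(1-12\eta_j)E\|d_{j,k}\|^2+\eta_jE\|d_{j-1,k}\|^2\\&+4E\|\Delta_j\|^2+3E\|\Delta_{j-1}\|^2+12\eta_j^2\Big(\frac{2^j}n+\frac\Xi{4K}\Big).\end{aligned}\tag{10}$$

**Step 4: summation.** Fix $k\le K$ and put $D_j=\sum_{i<k}E\|d_{j,i}\|^2$. For $j\ge2$ we have $e_{j,0}=0$. For $j=1$, both $e_{1,0}$ and $e_{1,k}$ equal $\bar y$ outside $U_k$, so
$$E\|e_{1,k}\|^2-\|e_{1,0}\|^2\ge E\|e_{1,k}\mathbf 1_{U_k}\|^2-Z.$$
By (8), this initial term and the summed martingale terms of (10) together contribute at most $20\cdot2^{-j}Z$. The last term of (10) sums to at most $2^{-j}(Z+\Xi/384)$. With $Z'=21Z+\Xi/384$, we obtain
$$E\|e_{j,k}\mathbf 1_{U_k}\|^2+\eta_j(1-12\eta_j)D_j\le\eta_jD_{j-1}+2^{-j}Z'.$$
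Since $D_0=0$ and $\prod_j(1-12\eta_j)\ge1/2$, it follows that
$$D_j\le48jZ',\qquad E\|e_{j,k}\mathbf 1_{U_k}\|^2\le(2j-1)2^{-j}Z'\le j^22^{-j}Z'.$$

Next, $\Theta_{j,k}=(m_{j,k}-\sum_{i\le j}e_{i,k})\mathbf 1_{U_k}$ and $\sum_ii2^{-i/2}<9$. With (8), this gives $\sqrt\Xi\le2\sqrt Z+9\sqrt{Z'}$. Hence $\Xi\le8Z+162Z'$, so $\Xi\le6000Z$ and $Z'\le37Z$.

Before the projection in (5), the error of $g_k$ equals
$$\Big(\hat b_k-\int p_{w_k}b_{w_k}\,d\Gamma\Big)+B\Big[(\hat A_k-A_k)\Theta_{\ell,k}-d_{\ell,k}+A_k(m_{\ell,k}-\bar y)\Big].$$
The projection cannot increase it, because $\|\nabla F\|\le2B$. The total expected squared error is therefore at most
$$4B^2\big(\tfrac14+\tfrac\Xi4+48\ell Z'+2^{1-\ell}KZ\big).$$
Since $Z\ge1$ and $2^\ell\ge K$, this is at most $cB^2\ell Z$. ∎

## D Proof of Lemma 4.2

Convexity gives $\partial_\lambda\nu\ge0$, so
$$\partial_\lambda\tilde\nu=(1+2\lambda\nu_+)\partial_\lambda\nu+\nu_+^2\ge\mu.$$
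Say that $t$ *solves* a function $u$ if $t\ge0$, $u(t)\ge0$ and $tu(t)=0$. The dual minimizers are exactly the solutions of $\tilde\nu(x,\cdot)$. By Assumption 5.2 there is exactly one in $[0,\Lambda]$, and $\nu(x,\lambda)>0$ for $\lambda>\Lambda$. So $\lambda^*$ is single-valued.

If $t_1,t_2$ solve $u_1,u_2$, then $(u_1(t_1)-u_2(t_2))(t_1-t_2)\le0$. If also $u_2'\ge\mu$ between $t_1$ and $t_2$, then
$$\mu|t_1-t_2|\le|u_1(t_1)-u_2(t_1)|.$$
Take $u_1=\tilde\nu(y,\cdot)$. The choice $u_2=\tilde\nu(x,\cdot)$ shows that $\lambda^*$ is $\mathcal O(1)$-Lipschitz. The choice $u_2(t)=\tilde\nu(w)+\langle\nabla\tilde\nu(w),(y,t)-w\rangle$ has solution $\lambda_w(y)$, and it gives
$$|\lambda^*(y)-\lambda_w(y)|\le\mathcal O\big(\|(y,\lambda^*(y))-w\|^2\big)\le\mathcal O(\|y-x\|^2+\vartheta^2).$$
As $\lambda_w$ is $\mathcal O(1)$-Lipschitz, part 1 follows.

For part 2, take $y,y'\in X$ within distance $r$ of $x$. The segment from $(y,\lambda^*(y))$ to $(y',\lambda^*(y'))$ has length $\mathcal O(\|y-y'\|)$. On it, $\|\nabla F-g\|\le\|\nabla F(w)-g\|+\mathcal O(r+\vartheta)$. Integrate along the segment. ∎

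## E Proof of Proposition 5.3

We have $G(x,0)\le HR$ and $G(x,\lambda)\ge\lambda\xi-HR-E_0$. For $\Lambda=2(2HR+E_0)/\xi$, convexity gives $\nu(x,\Lambda)\ge\xi/2$.

If $\nu(w)\ge\xi/4$, then $\nu_+^2\ge\xi^2/16$. Otherwise, let $\mathsf A_h$ be the cost advantage function of $\pi_w$. Equation (7) gives $\partial_\lambda\nu(w)=E^{\pi_w}\sum_h\gamma^h\mathsf A_h^2$. The trajectory law of $\pi_{(x,\Lambda)}$ has density at most $\bar p$ with respect to that of $\pi_w$. The performance difference identity and the Cauchy–Schwarz inequality yield
$$\frac\xi4\le\nu(x,\Lambda)-\nu(w)=-E^{\pi_{(x,\Lambda)}}\sum_h\gamma^h\mathsf A_h\le\sqrt{H\bar p\,\partial_\lambda\nu(w)}.$$
So $\mu=\xi^2/(16H\bar p)$ works. ∎

## F Proof of Theorem 5.4

Let $s_k=\|x_{k+1}-x_k\|$ and $\epsilon_k=\|g_k-\nabla F(w_k)\|$. Since the model is $L$-Lipschitz, $\rho s_k^2\le Ls_k$, so $s_k<1$.

**Step 1: descent.** Compare $x_{k+1}$ with $x_k$ in the minimization, and apply both parts of Lemma 4.2:
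$$\begin{aligned}\Phi(x_{k+1})-\Phi(x_k)&\le-\rho s_k^2+L(s_k^2+2\vartheta^2)+L(\epsilon_k+s_k+\vartheta)s_k\\&\le-\tfrac\rho2s_k^2+L^2\epsilon_k^2/\rho+3L\vartheta^2.\end{aligned}$$
The second line uses Young's inequality and $\rho\ge15L$. Sum over $k$, and use $0\le\Phi\le B$ and Lemma 4.1:
$$\sum_{k<K}E\big[\rho^2s_k^2+\epsilon_k^2\big]\le\mathcal O(\rho+\ell Z)=\mathcal O(\ell(C+Z)).\tag{11}$$

**Step 2: $Z=\mathcal O(C)$.** We have $K/n\le C$, so the claim is immediate if $C\ge C_{\rm cov}$. Otherwise $K\le C^3$. The bound $\|\nabla\log p_w\|\le B$ implies $\int|p_{w'}-p_w|\,d\Gamma\le B\|w'-w\|$. Therefore
$$\int\max_kp_{w_k}\,d\Gamma\le1+B\sum_{k<K-1}\|w_{k+1}-w_k\|\le\mathcal O\Big(1+\sum_{k<K}s_k\Big).$$
By Cauchy–Schwarz and (11),
$$Z\le\mathcal O\Big(C+\sqrt{K\ell(C+Z)/\rho^2}\Big)\le\mathcal O\Big(C+\sqrt{C(C+Z)}\Big).$$
As $Z$ is finite, $Z=\mathcal O(C)$. Since $n\le2K/C$, the expected number of labels is $\mathcal O(\ell K)$. The right side of (11) is $\mathcal O(\ell C)$.

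**Step 3: refinement.** Fix the selected index $k$, and let
$$P_i(y)=\Psi_{g_k}(y)+\rho\sum_{j\le i}\|y-y_j\|^2.$$
For the analysis only, let $y_{I+1}$ minimize the continuous coercive function $P_I$ over $X$. Put $t_i=\|y_{i+1}-y_i\|$, so that $t_0=s_k$. By Lemma 4.2, for all $i\le I$ and $y\in X$,
$$P_i(y_{i+1})\le P_i(y)+L\big(t_i^2+\|y-y_i\|^2+2\vartheta^2\big).$$
For $i<I$, add this inequality at $(i,\,y=y_{i+2})$ and at $(i+1,\,y=y_{i+1})$:
$$(\rho-3L)t_{i+1}^2\le3Lt_i^2+4L\vartheta^2.$$
Hence $t_{i+1}\le t_i/2+\vartheta$, and $t_i\le2^{-i}s_k+2\vartheta$. In particular, $\|y_{I+1}-\hat x\|=t_I<\delta$.

Because $y_{I+1}$ minimizes $P_I$,
$$|\nabla\Psi_{g_k}|(y_{I+1})\le2\rho\sum_{j\le I}\|y_{I+1}-y_j\|\le2\rho\sum_{i\le I}(i+1)t_i\le8\rho s_k+2/K.$$
Also $\|y_{I+1}-x_k\|\le2s_k+1/K$. Part 2 of Lemma 4.2 now gives
$$\mathcal S_\delta(\hat x)\le|\nabla\Phi|(y_{I+1})\le\mathcal O(\rho s_k+\epsilon_k+1/K).$$
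Square, average over $k$, and apply (11). This gives $E\,\mathcal S_\delta(\hat x)^2\le\mathcal O(\ell C/K)$.

For the second statement, take the largest $K$ whose label bound is at most $N$, and set $C=\min\{\bar C,K^{1/3}\}$. If no $K\ge2$ qualifies, then $N=\mathcal O(1)$. In that case return $x_0$, which suffices because $\Phi$ is $\mathcal O(1)$-Lipschitz. ∎

## G Proof of Theorem 5.5

Notation in this appendix is local, and $O(1)$ denotes an absolute constant. Take $\gamma=1$ and $c_\psi\equiv-1$. Then $\lambda^*=0$, and Assumption 5.2 holds with $\Lambda=\mu=1$. The labels $y_c,z_0,z_1$ are constant, so each query returns one bit.

For a function $e(\tau)\in[-1,1]$, let the expert answer $y_r=1$ with probability $\frac12+\frac14(e(\tau_1)-e(\tau_0))$. If the law of $J_{r_\phi}(\tau)$ under the policy does not depend on $\phi$, then (2) becomes
$$\Phi=\text{const}-\tfrac12\mathrm{Cov}\big(e(\tau),J_{r_\phi}(\tau)\big).\tag{12}$$

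For part (a), we hide a secret of order $TD$ bits so that every nearly stationary point reveals all of it, while the coverability stays $O(T)$.

**Step 1: the landscape.** Let $T,D$ be positive integers with $T^2\le D$, and put $\epsilon=D^{-1/2}$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm\epsilon\}^D$ of at least $e^{D/8}$ vectors, any two of which differ in at least $D/4$ coordinates. These are unit vectors at mutual distance at least $1$. The secret is $\sigma\in\mathcal C^T$. The parameter set is
$$X=\{x=(t,u_1,\dots,u_T):\ 0\le t\le T,\ u_j\in\mathbb R^D,\ \|u_j\|\le1\}.$$

Let $\eta=(2T)^{-1/2}$ and $h(y)=y_+^3/(y_++\eta)$. This function is $C^2$. For $y\ge0$ it satisfies
$$0\le h''\le2,\qquad yh'(y)\ge2h(y),\qquad y^2\le2h(y)+\eta^2.$$
For a prefix $\sigma'\in\mathcal C^j$, define
$$y_i=(8\|u_i-\sigma_i'\|-1)_+,\qquad\varrho=\sum_{i\le j}h(y_i),\qquad v_{\sigma'}(u)=(1-4\varrho)_+^3.$$

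Where $v_{\sigma'}>0$, we have $\sum_{i\le j}y_i^2<1$, and so $\|u_i-\sigma_i'\|<1/4$ for all $i\le j$. Distinct prefixes of the same length therefore have disjoint supports. On these supports $\|\nabla\varrho\|^2\le256\sum_iy_i^2\le256$, and $\nabla^2\varrho$ is block diagonal with $O(1)$ blocks. Hence $v_{\sigma'}$ has $O(1)$ first and second derivatives.

Write $v_j=v_{(\sigma_1,\dots,\sigma_j)}$ and $v_0=1$. Fix two smooth functions $b,\kappa:\mathbb R\to[0,1]$. The function $b$ is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}b(t-j)=1$. The function $\kappa$ is supported in $[-2,1]$ and equals $1$ on $[-1,0]$. Choose an absolute $\alpha\in(0,1]$ with $4\alpha\sum_j|\kappa'(t-j)|\le1/4$ for all $t$. Define
$$\mathcal E_\sigma(x)=t-2t\sum_{j=0}^Tb(t-j)v_j(u)+\alpha\sum_{j=1}^T\kappa(t-j)\|u_j-\sigma_j\|^2.$$

*Claim. If $\|u_i-\sigma_i\|\ge1/4$ for some $i$, then $|\nabla\mathcal E_\sigma|(x)\ge\alpha/4$.*

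The hypothesis gives $v_T=0$. Choose $j\in\{1,\dots,T\}$ with $t\in[j-1,j]$. Moving any $u_i$ toward $\sigma_i$ is feasible and increases no term of $\mathcal E_\sigma$. If $\|u_j-\sigma_j\|>1/8$, moving $u_j$ in this way gives descent at rate at least $\alpha/4$.

Otherwise $y_j=0$, so $v_{j-1}=v_j=:v$ and $|\partial_t\mathcal E_\sigma-(1-2v)|\le1/4$. If $v<1$, then $j\ge2$ and hence $t\ge1$. There are three cases.

- If $v\ge3/4$, then $j<T$ because $v_T=0$. Increasing $t$ gives descent at rate at least $1/4$.
- If $v\le1/4$, decreasing $t$ gives descent at rate at least $1/4$.
- If $1/4<v<3/4$, move each $u_i$ with $i<j$ toward $\sigma_i$ at speed $y_i/8$. The total speed is at most $1/8$, and $\varrho$ decreases at rate at least $2\varrho$. Thus $v$ increases at rate at least $6(1-v^{1/3})v^{2/3}\ge1/5$. Since $t\ge1$, the slope is at least $1$.

This proves the claim.

**Step 2: the MDP.** Let $H=2$, with a single initial state and with actions on the circle $\mathbb R/T\mathbb Z$. The first reward is
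$$-\log\Big(1+\frac{T^2}{\pi^2}\sin^2\frac{\pi(a-t)}T\Big).$$
It has size $O(\log 2T)$ and $O(1)$ first and second derivatives.

An action $a\in[j-1,j)$ leads to the state $(j,\chi,\iota,\xi)$, whose other coordinates are drawn independently. The angle $\chi$ is uniform on $[0,2\pi)$, and $\iota$ is uniform on $\{1,\dots,D\}$. The vector $\xi$ consists of independent uniform signs: one sign $\xi_0$, and one sign $\xi_{\sigma'}$ for each nonempty prefix. The second reward ignores the action and equals
$$\sin\big(\chi+\arcsin g_x(j,\iota,\xi)\big),$$
where $g_x$ is defined in Step 3.

Given $a$, the second reward has the law of $\sin\chi$, so it does not affect the policy. The first action therefore has a density that depends only on $a-t$ and is within absolute factors of $1/(1+\mathrm{dist}(a,t)^2)$. The second action is uniform. This has three consequences.

- The law of $J_{r_\phi}(\tau)$ does not depend on $x$, so (12) applies.
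- The probability $m_j(t)$ of $a\in[j-1,j)$ has $O(1)$ first and second derivatives. It is bounded below by an absolute constant when $|t-j|\le2$.
- For any $a,a'$, one of them is at distance at least $\mathrm{dist}(a,a')/2$ from $t$. So, for an absolute $c_1$,
$$C_{\rm cov}\le O(1)\iint\frac{da\,da'}{1+\mathrm{dist}(a,a')^2}\le c_1T.$$

**Step 3: the experts.** The part of $\mathcal E_\sigma$ that does not depend on $\sigma$ is
$$\mathcal E^0=t-2tb(t)+\alpha\sum_{j=1}^T\kappa(t-j)(\|u_j\|^2+1).$$
Define
$$g_x(j,\iota,\xi)=c_0\Big[-\epsilon\mathcal E^0+\frac{2\alpha\kappa(t-j)\,\xi_0u_{j,\iota}+2\epsilon t\,b(t-j)\sum_{\sigma'\in\mathcal C^j}\xi_{\sigma'}v_{\sigma'}(u)}{m_j(t)}\Big].$$
This function does not involve the secret. Since $\epsilon t\le1$ and the supports are disjoint, the bracket and its first two derivatives are $O(1)$. Choose an absolute $c_0>0$ so that $|g_x|\le1/2$. Then Assumption 5.1 holds with $R=O(\log2T)$.

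The expert with secret $\sigma$ uses $e(\tau)=\theta_\sigma\cos\chi$, where
$$\theta_\sigma=\tfrac13\big(1+\xi_0\sigma_{j,\iota}/\epsilon+\xi_{(\sigma_1,\dots,\sigma_j)}\big)\in[-1,1].$$
Averaging over $\chi$ gives $\mathrm{Cov}(e,J_{r_\phi})=\frac12E[\theta_\sigma g_x]$. The signs are orthonormal, and $E_\iota[\sigma_{j,\iota}u_{j,\iota}/\epsilon]=\epsilon\langle\sigma_j,u_j\rangle$. Hence $E[\theta_\sigma g_x]=-c_0\epsilon\mathcal E_\sigma/3$, and (12) gives
$$\Phi=\text{const}+\tfrac1{12}c_0\,\epsilon\,\mathcal E_\sigma.$$

**Step 4: counting.** For $C\ge c_1$, choose
$$T=\lfloor\min\{C/c_1,\ N^{1/3}\}\rfloor,\qquad D=\lceil48N/T\rceil.$$
Then $T^2\le D$, $C_{\rm cov}\le C$ and $\epsilon^2\ge T/(49N)$.

Call a run *successful* if $\mathcal S_\delta(\hat x)<c_0\alpha\epsilon/48$. By the claim and $\delta\le1/4$, a successful output satisfies $\|\hat u_i-\sigma_i\|<1/2$ for all $i$. It therefore determines $\sigma$.

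Draw $\sigma$ uniformly. By Markov's inequality, more than $4N$ labels are used with probability at most $1/4$. Fix the randomness of the algorithm and of the environment, which is independent of $\sigma$. The runs with at most $4N$ labels then produce at most $2^{4N}$ different outputs. The success probability is therefore at most
$$\tfrac14+2^{4N}e^{-TD/8}\le\tfrac14+2^{4N}e^{-6N}<\tfrac12.$$
For some $\sigma$, it follows that
$$E\,\mathcal S_\delta(\hat x)^2\ge\tfrac12(c_0\alpha/48)^2\epsilon^2\ge c\min\{C/N,\ N^{-2/3}\}.$$
This proves (a).

**Part (b).** Take $H=1$, one action, a uniform angle $s$ as the state, and $r_\phi(s)=\cos(s-\phi)$. Let $\epsilon=1/(4\sqrt N)$. Consider the two experts $e=\epsilon\cos(s-\phi_0)$ with $\phi_0\in\{0,\pi/2\}$. By (12),
$$\Phi=\text{const}-\tfrac\epsilon4\cos(\phi-\phi_0).$$
Every output has $\mathcal S_\delta\ge\frac\epsilon4(2^{-1/2}-\frac14)\ge\epsilon/10$ for at least one of the two experts.

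The two label probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon$. Each label therefore contributes at most $6\epsilon^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two output laws are within total variation $1/2$. So for one expert, $\mathcal S_\delta(\hat x)\ge\epsilon/10$ with probability at least $1/4$. ∎

## H Limitation

The upper and lower bounds differ by logarithmic factors. The lower bound that grows with $C$ uses a compact parameter set. For $X=\mathbb R^d$ we prove the full upper bound and the optimality of the exponent in $1/N$, but we do not prove that the dependence on $C$ is sharp.

Our results count labels and planner calls. Algorithm 1 also uses $4K^2$ unlabelled pairs and stores its earlier policies. The quantities $C_{\rm cov}$ and $1/\mu$ can be exponential in the horizon. The guarantees concern stationarity rather than global policy performance, and we report no experiments.
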